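\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\mb}{\mathbf}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Xs}{\mathbf{X}^{\star}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\dG}{d_{\mathcal{G}}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{A short proof of consistency for approximate\\ Bayesian multidimensional scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian multidimensional scaling (BMDS) infers the locations of $n$ objects from noisy measurements of the distances between them. Sheth, Smith and Holbrook prove that a noisy Markov chain built on an approximate BMDS likelihood has a stationary measure that concentrates on the true configuration, up to rigid motion. We give a short, self-contained proof of their theorem. The main observation is that, for every dataset, the marginal likelihood is within a factor $e^{O(n\log n)}$ of the maximum likelihood. Up to this factor, the posterior density is therefore bounded by the square root of the likelihood ratio, whose expectation factorizes over pairs. The proof needs no uniform law of large numbers, population risk or random matrix estimate. It applies to arbitrary true configurations in the unit cube and, for uniformly distributed ones, also gives a contraction rate.
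\end{abstract}

\section{Introduction}\label{sec:intro}

Many datasets record only how dissimilar each pair of objects is. Bayesian multidimensional scaling (BMDS) \citep{oh2001} treats these records as noisy distances between latent points and returns a posterior distribution for the points. Its likelihood has one factor per pair, so exact Markov chain Monte Carlo (MCMC) is slow for large $n$. \citet{sheth2026} replace the likelihood with a randomized surrogate based on the tree algorithm of \citet{barnes1986}. Their main theorem states that the stationary measure of such a chain is consistent if the error per pair vanishes and the randomization is small relative to the mixing rate.

This result is not a direct perturbation of the exact posterior: the total error in the log-likelihood may be any $o(n^2)$ quantity, and the number of parameters grows with $n$. The original proof meets these difficulties by controlling the random fluctuations of the log-likelihood at all configurations simultaneously. We show that it suffices to consider one configuration at a time. A deterministic bound on the normalizing constant reduces the statistical part of the proof to a single expectation. The geometric and Markov chain parts are short calculations, which we give in full.

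\section{Related Work}\label{sec:related}

\citet{sheth2024} study consistency of sparse BMDS with a one-dimensional latent space. For the theorem considered here, the only earlier proof we know is that of \citet[Appendix~A]{sheth2026}, which uses six lemmas and four propositions. It combines Hoeffding's inequality with a covering argument to compare the empirical risk with a population risk, and then bounds the population risk quadratically from both sides. It also imports three results: a Procrustes perturbation theorem \citep{arias2020}, a bound on the smallest singular value of a random matrix, and a perturbation theorem for Markov chains \citep{alquier2016}. We keep its division into a reference chain and a noisy chain, its use of double centering, and its elementary estimates for the Lipschitz constant of the loss and the prior mass of a box. The concentration argument, the population risk and the three imported results are not needed.

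The tools we use in their place have precedents. \citet{walker2001} prove consistency through the square root of the likelihood ratio, and pass to the ordinary posterior when the maximized likelihood can be controlled. \citet{bhattacharya2019} develop the corresponding theory of fractional posteriors. Our argument is of this type; what makes it short is that one deterministic inequality handles both the maximized likelihood and the denominator of the posterior. The Gram matrix inequality within Lemma~\ref{lem:geometry} is Theorem~1 of \citet{maystre2025}, and it also follows from Lemma~6 of \citet{ge2017}. We derive it by a column-by-column version of the alignment argument of \citet{tu2016} and \citet{ge2017}. Finally, we obtain a perturbation bound of the kind due to \citet{mitrophanov2005} from the Poisson equation, a standard method \citep[e.g.,][]{johndrow2017}.

\section{Preliminaries}\label{sec:prelim}

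\subsection{Bayesian multidimensional scaling}

Fix $d\ge1$, $\sigma>0$ and $M\ge\sqrt d$. For $n\ge2$, let $N=\binom n2$ and $\cX=([0,1]^d)^n$. We regard $\X\in\cX$ as an $n\times d$ matrix with rows $\mb x_i$ and write $r_{ij}(\X)=\norm{\mb x_i-\mb x_j}\in[0,\sqrt d]$. The true configuration $\Xs\in\cX$ has distances $r_{ij}^\star$, and the capped observations are
\begin{equation}\label{eq:model}
\tilde D_{ij}=\min\big\{\max\{r_{ij}^\star+\sigma Z_{ij},\,0\},\,M\big\},\qquad i<j,
\end{equation}
where, given $\Xs$, the $Z_{ij}$ are independent $N(0,1)$ variables. Let $\nu$ be Lebesgue measure on $(0,M)$ plus unit masses at $0$ and $M$. An observation at true distance $r$ has the strictly positive $\nu$-density
\begin{equation}\label{eq:density}
q_r(y)=
\begin{cases}
\Phi(-r/\sigma), & y=0,\\
\sigma^{-1}\phi\big((y-r)/\sigma\big), & 0<y<M,\\
\Phi\big((r-M)/\sigma\big), & y=M,
\end{cases}
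\end{equation}
with $\phi$ and $\Phi$ the standard normal density and distribution function. The likelihood and the empirical risk are
\[
L(\X)=\prod_{i<j}q_{r_{ij}(\X)}(\tilde D_{ij}),\qquad R_n(\X)=-\frac1N\log L(\X).
\]
Rigid motions do not change $L$, so error is measured by the orbit distance
\[
\dG(\X,\Xs)=\inf_{\mb Q\in\mathcal O(d),\ \mb u\in\RR^d}\ \frac1{\sqrt n}\norm{\X-\Xs\mb Q-\mb 1\mb u^\top}_F .
\]

\subsection{Surrogate likelihoods and noisy MCMC}

Let $\Pi_0$ be a prior probability measure on $\cX$. For each $\xi$ in an index set $\Xi$, an algorithm replaces the loss $-\log q_{r_{ij}(\X)}(\tilde D_{ij})$ by a surrogate $\widehat\ell_{ij}^{(\xi)}(\X)$, which may be discontinuous and may depend on all of $\X$. This defines
\[
\widehat R_n^{(\xi)}(\X)=\frac1N\sum_{i<j}\widehat\ell_{ij}^{(\xi)}(\X),\qquad
\widehat\Pi_n^{(\xi)}(d\X)\propto e^{-N\widehat R_n^{(\xi)}(\X)}\,\Pi_0(d\X).
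\]
Let $P_\xi$ be a Markov kernel on $\cX$ that preserves $\widehat\Pi_n^{(\xi)}$. The noisy chain has kernel $P=\int P_\xi\,\mu(d\xi)$, where $\mu$ is a probability measure on $\Xi$. One index $\xi_0$ serves as a reference, and we abbreviate $\widehat R_n=\widehat R_n^{(\xi_0)}$ and $\widehat\Pi_n=\widehat\Pi_n^{(\xi_0)}$. The surrogates and kernels depend on the data and are taken to be jointly measurable. We use the convention $\norm{\pi-\pi'}_{\mathrm{TV}}=\sup_{\cA}|\pi(\cA)-\pi'(\cA)|$.

\section{Consistency for noisy MCMC}\label{sec:main}

We make one assumption about the model and one about the reference surrogate.

\begin{assumption}[Model and prior]\label{A:model}
The configuration $\Xs$ has an arbitrary law on $\cX$, and the observations follow Equation~\ref{eq:model}. The prior $\Pi_0$ has Lebesgue density at least $e^{-cn}$ on $\cX$, for a constant $c>0$.
\end{assumption}

\begin{assumption}[Vanishing average error]\label{A:error}
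There are numbers $\varepsilon_n\to0$ and events $E_n$ with $\Pbb(E_n)\to1$ such that $\sup_{\X\in\cX}|\widehat R_n(\X)-R_n(\X)|\le\varepsilon_n$ on $E_n$.
\end{assumption}

\begin{theorem}[Consistency of the stationary measure]\label{thm:main}
Let Assumptions~\ref{A:model} and~\ref{A:error} hold, and let $\widetilde\Pi_n$ be any invariant probability measure of $P$. Suppose that, for constants $C_n<\infty$ and $\rho_n\in(0,1)$,
\begin{equation}\label{eq:ergodic}
\sup_{\X\in\cX}\norm{P_{\xi_0}^m(\X,\cdot)-\widehat\Pi_n}_{\mathrm{TV}}\le C_n\rho_n^m,\qquad m\ge0.
\end{equation}
Define
\begin{gather*}
\lambda_n=\max\left\{0,\left\lceil\frac{\log(1/C_n)}{\log\rho_n}\right\rceil\right\},\qquad
\kappa_n=\lambda_n+\frac{C_n\rho_n^{\lambda_n}}{1-\rho_n},\\
\Delta_n=\sup_{\xi\in\Xi}\ \sup_{\X\in\cX}\norm{P_\xi(\X,\cdot)-P_{\xi_0}(\X,\cdot)}_{\mathrm{TV}}.
\end{gather*}
If $\kappa_n\Delta_n\xrightarrow{\Pbb}0$, then
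\[
\widetilde\Pi_n\big(\{\X:\dG(\X,\Xs)>\delta\}\big)\xrightarrow{\Pbb}0\qquad\text{for every }\delta>0.
\]
\end{theorem}

\begin{remark}
Theorem~\ref{thm:main} contains Theorem~1 of \citet{sheth2026} and its extended form in their Appendix~A. Those statements additionally require independent uniform true locations and the upper bound $e^{cn}$ on the prior density. They also require error at most $\varepsilon_n$ for every pair, which gives Assumption~\ref{A:error} on averaging.
\end{remark}

\paragraph{Proof Sketch}
The log-likelihood varies by $O(n)$ on any cube of side $1/n$ in $\cX$, and each such cube has prior mass $e^{-O(n\log n)}$. Hence $\bar L=\int L\,d\Pi_0$ is at least $e^{-O(n\log n)}L(\mb Y)$ for every $\mb Y\in\cX$. The geometric mean of this bound at $\mb Y=\X$ and at $\mb Y=\Xs$ gives
\[
L(\X)/\bar L\le e^{O(n\log n)}\sqrt{L(\X)/L(\Xs)}.
\]
The square root has expectation at most $\exp\{-\alpha\sum_{i<j}(r_{ij}(\X)-r_{ij}^\star)^2\}$ for a constant $\alpha>0$, and the sum is of order $n^2$ when $\dG(\X,\Xs)>\delta$. This outweighs both the factor above and the factor $e^{2N\varepsilon_n}$ lost to the surrogate. Passing to the noisy chain adds at most $2\kappa_n\Delta_n$. Appendix~\ref{app:proof} gives the complete proof.

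\section{Discussion}\label{sec:discussion}

The proof uses only two properties of the observation density: its logarithm is Lipschitz in the distance, and different distances are separated in Hellinger distance (Lemma~\ref{lem:single}). Theorem~\ref{thm:main} therefore holds for any model of conditionally independent dissimilarities with these properties. The estimates are also explicit. For uniformly distributed true locations they give the contraction rate $\sqrt{\varepsilon_n+(\log n)/n}$ (Corollary~\ref{cor:rate}).

Two limitations remain. First, we chose the constants for brevity, and our value of $\alpha$ is poor when $\sigma$ is small. Second, as in the original theorem, the accuracy of the surrogate and the condition on $\kappa_n\Delta_n$ are hypotheses. They must be checked separately for any particular tree approximation and sampler.

\begin{thebibliography}{99}

\bibitem[Alquier et~al.(2016)]{alquier2016}
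P.~Alquier, N.~Friel, R.~Everitt and A.~Boland.
Noisy Monte Carlo: convergence of Markov chains with approximate transition kernels.
\emph{Statistics and Computing}, 26:29--47, 2016.

\bibitem[Arias-Castro et~al.(2020)]{arias2020}
E.~Arias-Castro, A.~Javanmard and B.~Pelletier.
Perturbation bounds for Procrustes, classical scaling, and trilateration, with applications to manifold learning.
\emph{Journal of Machine Learning Research}, 21(15):1--37, 2020.

\bibitem[Barnes \& Hut(1986)]{barnes1986}
J.~Barnes and P.~Hut.
A hierarchical $O(N\log N)$ force-calculation algorithm.
\emph{Nature}, 324:446--449, 1986.

\bibitem[Bhattacharya et~al.(2019)]{bhattacharya2019}
A.~Bhattacharya, D.~Pati and Y.~Yang.
Bayesian fractional posteriors.
\emph{Annals of Statistics}, 47(1):39--66, 2019.

\bibitem[Ge et~al.(2017)]{ge2017}
R.~Ge, C.~Jin and Y.~Zheng.
No spurious local minima in nonconvex low rank problems: a unified geometric analysis.
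In \emph{International Conference on Machine Learning}, 2017. arXiv:1704.00708.

\bibitem[Johndrow \& Mattingly(2017)]{johndrow2017}
J.~E. Johndrow and J.~C. Mattingly.
Coupling and decoupling to bound an approximating Markov chain.
arXiv:1706.02040, 2017.

\bibitem[Maystre et~al.(2025)]{maystre2025}
L.~Maystre, A.~Ortega Gonzalez, C.~Park, R.~Dolga, T.~Berariu, Y.~Zhao and K.~Ciosek.
When embedding models meet: Procrustes bounds and applications.
arXiv:2510.13406, 2025.

\bibitem[Mitrophanov(2005)]{mitrophanov2005}
A.~Yu. Mitrophanov.
Sensitivity and convergence of uniformly ergodic Markov chains.
\emph{Journal of Applied Probability}, 42(4):1003--1014, 2005.

\bibitem[Oh \& Raftery(2001)]{oh2001}
M.-S. Oh and A.~E. Raftery.
Bayesian multidimensional scaling and choice of dimension.
\emph{Journal of the American Statistical Association}, 96(455):1031--1044, 2001.

\bibitem[Sheth et~al.(2024)]{sheth2024}
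A.~Sheth, A.~Smith and A.~J. Holbrook.
Sparse Bayesian multidimensional scaling(s).
arXiv:2406.15573, 2024.

\bibitem[Sheth et~al.(2026)]{sheth2026}
A.~Sheth, A.~Smith and A.~J. Holbrook.
Fast approximate Bayesian multidimensional scaling with consistency guarantees.
arXiv:2605.30687, 2026.

\bibitem[Tu et~al.(2016)]{tu2016}
S.~Tu, R.~Boczar, M.~Simchowitz, M.~Soltanolkotabi and B.~Recht.
Low-rank solutions of linear matrix equations via Procrustes flow.
In \emph{International Conference on Machine Learning}, 2016.

\bibitem[Walker \& Hjort(2001)]{walker2001}
S.~Walker and N.~L. Hjort.
On Bayesian consistency.
\emph{Journal of the Royal Statistical Society, Series B}, 63(4):811--821, 2001.

\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Consistency of approximate BMDS}\label{app:proof}

Assumptions~\ref{A:model} and~\ref{A:error} are in force throughout. Write
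\[
S(\X)=\sum_{i<j}\big(r_{ij}(\X)-r_{ij}^\star\big)^2,\qquad \bar L=\int_{\cX}L\,d\Pi_0 .
\]
The statistical content of Theorem~\ref{thm:main} is the following tail bound for $S$.

\begin{proposition}[Tail bound for the reference posterior]\label{prop:tail}
There are a constant $\alpha>0$ and numbers $\beta_n=O(n\log n)$, determined by $d$, $\sigma$, $M$ and $c$, such that for all $n\ge2$ and $t\ge0$,
\[
\E\big[\widehat\Pi_n(S\ge t)\big]\le\Pbb(E_n^c)+\exp\{2N\varepsilon_n+\beta_n-\alpha t\}.
\]
\end{proposition}

Sections~\ref{app:single}--\ref{app:tail} prove the proposition. Section~\ref{app:geometry} compares $S$ with the orbit distance, and Section~\ref{app:final} deduces the theorem.

\subsection{Two estimates for a single observation}\label{app:single}

\begin{lemma}\label{lem:single}
There are $K,\alpha>0$, depending only on $d$, $\sigma$ and $M$, such that for all $r,s\in[0,\sqrt d]$ and $y\in[0,M]$,
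\[
|\log q_r(y)-\log q_s(y)|\le K|r-s|,\qquad \int\sqrt{q_rq_s}\,d\nu\le e^{-\alpha(r-s)^2}.
\]
\end{lemma}

\begin{proof}
For $0<y<M$, we have $|\partial_r\log q_r(y)|=|y-r|/\sigma^2\le M/\sigma^2$. The two remaining functions, $\log q_r(0)$ and $\log q_r(M)$, are continuously differentiable on the compact interval $[0,\sqrt d]$. This gives $K$.

The derivative of $r\mapsto\sqrt{q_r(0)}=\sqrt{\Phi(-r/\sigma)}$ has absolute value at least $\gamma=\phi(\sqrt d/\sigma)/(2\sigma)$ on $[0,\sqrt d]$. Keeping only the atom at $0$ in the second integral below, we get
\[
\int\sqrt{q_rq_s}\,d\nu=1-\frac12\int\big(\sqrt{q_r}-\sqrt{q_s}\big)^2d\nu\le1-\frac{\gamma^2}{2}(r-s)^2 .
\]
Since $1-x\le e^{-x}$, we may take $\alpha=\gamma^2/2$.
\end{proof}

\subsection{A deterministic bound on the normalizing constant}\label{app:normalizer}

\begin{lemma}\label{lem:normalizer}
Let $\beta_n=dn\log n+(c+K\sqrt d)\,n$. For every dataset and every $\mb Y\in\cX$, we have $\bar L\ge e^{-\beta_n}L(\mb Y)$.
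\end{lemma}

\begin{proof}
The cube $\{\mb Y+(\mb W-\mb Y)/n:\mb W\in\cX\}$ lies in $\cX$ by convexity, and its prior mass is at least $e^{-cn}n^{-dn}$. If $\X$ is in this cube, then $\norm{\mb x_i-\mb y_i}\le\sqrt d/n$ for all $i$, so $|r_{ij}(\X)-r_{ij}(\mb Y)|\le2\sqrt d/n$. Summing the first bound of Lemma~\ref{lem:single} over the $N\le n^2/2$ pairs gives $L(\X)\ge e^{-K\sqrt d\,n}L(\mb Y)$. Integrate this inequality over the cube against $\Pi_0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:tail}}\label{app:tail}

Lemma~\ref{lem:normalizer}, applied at $\X$ and at $\Xs$, gives $\bar L\ge e^{-\beta_n}\sqrt{L(\X)L(\Xs)}$ for every $\X\in\cX$. On $E_n$, the function $e^{-N\widehat R_n}$ lies between $e^{-N\varepsilon_n}L$ and $e^{N\varepsilon_n}L$. Therefore
\begin{equation}\label{eq:key}
\mb 1_{E_n}\widehat\Pi_n(S\ge t)
\le e^{2N\varepsilon_n}\int_{\{S\ge t\}}\frac{L(\X)}{\bar L}\,\Pi_0(d\X)
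\le e^{2N\varepsilon_n+\beta_n}\int_{\{S\ge t\}}\sqrt{\frac{L(\X)}{L(\Xs)}}\,\Pi_0(d\X).
\end{equation}
Given $\Xs$, the set $\{S\ge t\}$ is fixed and the observations are independent with densities $q_{r_{ij}^\star}$. For each $\X$, the second bound of Lemma~\ref{lem:single} thus gives
\[
\E\left[\sqrt{\frac{L(\X)}{L(\Xs)}}\ \middle|\ \Xs\right]
=\prod_{i<j}\int\sqrt{q_{r_{ij}(\X)}\,q_{r_{ij}^\star}}\,d\nu\le e^{-\alpha S(\X)}.
\]
By Tonelli's theorem, the last integral in Equation~\ref{eq:key} has expectation at most $e^{-\alpha t}$. The complement of $E_n$ contributes at most $\Pbb(E_n^c)$. \qed

\subsection{From distance error to orbit distance}\label{app:geometry}

\begin{lemma}\label{lem:geometry}
For all $\X,\Xs\in\cX$, we have $S(\X)\ge n^2\,\dG(\X,\Xs)^4/(4d^2)$.
\end{lemma}

\begin{proof}
Let $\mb J=\mb I-n^{-1}\mb 1\mb 1^\top$ be the centering projection. Take a singular value decomposition $(\mb J\X)^\top(\mb J\Xs)=\mb U\,\mathrm{diag}(\tau_1,\dots,\tau_d)\mb V^\top$, and set $\mb A=\mb J\X\mb U$ and $\mb B=\mb J\Xs\mb V$, with columns $\mb a_k$ and $\mb b_k$. Then $\mb A^\top\mb B$ is diagonal with entries $\mb a_k^\top\mb b_k=\tau_k\ge0$. Since $\mb A$ and $\mb B$ are rigid motions of $\X$ and $\Xs$,
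\begin{equation}\label{eq:aligned}
n\,\dG(\X,\Xs)^2\le\norm{\mb A-\mb B}_F^2=\sum_{k=1}^d\norm{\mb a_k-\mb b_k}^2 .
\end{equation}

We bound $\mb G=\mb A\mb A^\top-\mb B\mb B^\top$ from both sides. Let $\mb H$ have entries $H_{ij}=r_{ij}(\X)^2-(r_{ij}^\star)^2$, so that $|H_{ij}|\le2\sqrt d\,|r_{ij}(\X)-r_{ij}^\star|$. Expanding the squared distances and using $\mb J\mb 1=\mb 0$ gives $\mb G=-\frac12\mb J\mb H\mb J$. An orthogonal projection does not increase the Frobenius norm, so
\begin{equation}\label{eq:upper}
\norm{\mb G}_F^2\le\tfrac14\norm{\mb H}_F^2\le2d\,S(\X).
\end{equation}
In the other direction, discard the off-diagonal entries of $\mb A^\top\mb A$ and $\mb B^\top\mb B$ to obtain
\begin{align}
\norm{\mb G}_F^2
&=\norm{\mb A^\top\mb A}_F^2+\norm{\mb B^\top\mb B}_F^2-2\norm{\mb A^\top\mb B}_F^2
\ge\sum_k\big(\norm{\mb a_k}^4+\norm{\mb b_k}^4-2\tau_k^2\big)\notag\\
&\ge\frac12\sum_k\Big[\big(\norm{\mb a_k}^2+\norm{\mb b_k}^2\big)^2-4\tau_k^2\Big]
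=\frac12\sum_k\norm{\mb a_k-\mb b_k}^2\,\norm{\mb a_k+\mb b_k}^2.\label{eq:lower}
\end{align}
Because $\tau_k\ge0$, we have $\norm{\mb a_k+\mb b_k}\ge\norm{\mb a_k-\mb b_k}$. Equations~\ref{eq:aligned}--\ref{eq:lower} and the Cauchy--Schwarz inequality now give
\[
4d\,S(\X)\ge\sum_k\norm{\mb a_k-\mb b_k}^4\ge\frac{n^2}{d}\,\dG(\X,\Xs)^4.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:final}

Fix a realization of $\Xs$ and the data, and a measurable set $\cA\subseteq\cX$. Put $f=\mb 1_{\cA}-\widehat\Pi_n(\cA)$. By Equation~\ref{eq:ergodic}, $|P_{\xi_0}^mf|\le\min\{1,C_n\rho_n^m\}$. The series $g=\sum_{m\ge0}P_{\xi_0}^mf$ therefore converges uniformly and satisfies $g-P_{\xi_0}g=f$. Splitting the series at $m=\lambda_n$ shows that $|g|\le\kappa_n$. Hence $|P_\xi g-P_{\xi_0}g|\le2\kappa_n\Delta_n$ for every $\xi$, and averaging over $\xi$ gives the same bound with $P$ in place of $P_\xi$. Since $\widetilde\Pi_n$ is invariant under $P$,
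\begin{equation}\label{eq:perturb}
\widetilde\Pi_n(\cA)-\widehat\Pi_n(\cA)
=\int(g-P_{\xi_0}g)\,d\widetilde\Pi_n
=\int(Pg-P_{\xi_0}g)\,d\widetilde\Pi_n
\le2\kappa_n\Delta_n .
\end{equation}

Now take $\cA=\{\X:\dG(\X,\Xs)>\delta\}$. By Lemma~\ref{lem:geometry} and Proposition~\ref{prop:tail},
\[
\E\big[\widehat\Pi_n(\cA)\big]\le\Pbb(E_n^c)+\exp\Big\{2N\varepsilon_n+\beta_n-\frac{\alpha\delta^4}{4d^2}\,n^2\Big\}\longrightarrow0,
\]
because $2N\varepsilon_n+\beta_n=o(n^2)$. Markov's inequality gives $\widehat\Pi_n(\cA)\xrightarrow{\Pbb}0$, and Equation~\ref{eq:perturb} then gives $\widetilde\Pi_n(\cA)\xrightarrow{\Pbb}0$. \qed

\section{A contraction rate}\label{app:rate}

The following by-product is not needed for Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:rate}
In the setting of Theorem~\ref{thm:main}, suppose that $\kappa_n\Delta_n\xrightarrow{\Pbb}0$ and that the rows of $\Xs$ are independent and uniform on $[0,1]^d$. There is a constant $\Gamma=\Gamma(d,\sigma,M,c)$ such that the conclusion holds with $\delta$ replaced by $\delta_n=\Gamma\sqrt{\varepsilon_n+(\log n)/n}$.
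\end{corollary}

\begin{proof}
By the law of large numbers, the $d\times d$ sample covariance matrix $n^{-1}(\mb J\Xs)^\top(\mb J\Xs)$ converges in probability to $\mb I/12$. So, with probability tending to one, $\norm{\mb J\Xs\mb v}^2\ge n/16$ for all unit vectors $\mb v$. On this event, the columns in the proof of Lemma~\ref{lem:geometry} satisfy $\norm{\mb a_k+\mb b_k}^2\ge\norm{\mb b_k}^2\ge n/16$. Equations~\ref{eq:aligned}--\ref{eq:lower} then give $S(\X)\ge n^2\dG(\X,\Xs)^2/(64d)$ for all $\X\in\cX$.

Apply Proposition~\ref{prop:tail} with $t=n^2\delta_n^2/(64d)$. Since $2N\varepsilon_n+\beta_n=O(n^2\varepsilon_n+n\log n)$, the exponent tends to $-\infty$ when $\Gamma$ is large enough. Markov's inequality and Equation~\ref{eq:perturb} complete the proof.
\end{proof}

\end{document}
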